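# Optimal Path Features for Linear CDEs of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A path can be summarised by its truncated log signatures over a partition, and the quality of the summary can be judged by how well it predicts solutions of linear controlled differential equations. For paths of bounded length in $\mathbb R^d$, the known error bounds achieve accuracy $\varepsilon$ with $\exp((2+o(1))\sqrt{\lambda\log d})$ features, where $\lambda=\log(1/\varepsilon)$.

We find the optimal number of features, among all continuous feature maps, when the equations have any fixed state dimension $e\ge2$. It is asymptotic to $c_{d,e}(\lambda/\log\lambda)^{(d-1)(e^2-1)}$, with an explicit constant $c_{d,e}$. The optimum is attained asymptotically by a linear projection of a single log signature. No choice of truncation level and number of subintervals allows ordinary log signatures to achieve a size polynomial in $\lambda$. We also determine the optimal size up to constant factors jointly in the accuracy and the length of the path.

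## 1 Introduction

The solution of a linear controlled differential equation (CDE) is a series in the iterated integrals of the driving path. This makes linear CDEs a natural test for a feature set: one asks how many numbers must be recorded about a path in $\mathbb R^d$ in order to solve, to accuracy $\varepsilon$, every equation $dY=AY\,dX$ in $\mathbb R^e$ whose vector field has bounded norm. Write $R$ for the product of the bounds on the vector field and on the length of the path, and put $\lambda=\log(1/\varepsilon)$.

This test was proposed in the dissertation [Dis24]. Its main result, Proposition 5.8 there, bounds the error for level-$N$ log signatures over $m$ subpaths of equal length. Ferrucci, Perrée and Lyons [FPL26] give an asymptotically sharp error bound for the same Euler scheme and optimise over $N$ and $m$. Both optimal parameters tend to infinity. The resulting feature size is $\exp((2+o(1))\sqrt{\lambda\log d})$ as $\varepsilon\to0$, and $\exp((2+o(1))\sqrt{R\log d})$ as $R\to\infty$. These are the best previous bounds that we know of. They concern one family of features, and they do not make use of the state dimension $e$.

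The purpose of this paper is to solve the problem for each fixed $d,e\ge2$, allowing arbitrary continuous features. Let $k^*(\varepsilon,R)$ be the least possible feature size, and let

$$\kappa=(d-1)(e^2-1).$$

We prove in Theorem 5.3 and Corollary 5.4 that

$$k^*(\varepsilon,R)\sim c_{d,e}\left(\frac{\lambda}{\log\lambda}\right)^{\kappa}\qquad\text{as }\varepsilon\to0\text{ with }R\text{ fixed},$$

where $c_{d,e}$ is given by (6). We also prove that

$$k^*(\varepsilon,R)\asymp\left(R+\frac{\lambda}{\log(2+\lambda/R)}\right)^{\kappa}$$

uniformly for $R\ge1$, $\varepsilon\le1$ and $R+\lambda$ large. For example, when $d=e=2$, as in the linear experiment of [Dis24], the optimal size is asymptotic to $\frac1{16}(\lambda/\log\lambda)^3$.

The upper bound comes from discarding the part of the log signature which vanishes on $e\times e$ matrices. Counting what remains is a question about the Lie algebra of generic matrices. For $e=2$ its growth exponent $3(d-1)$ is due to Machado and Koshlukov; see [DKM15]. Solutions of matrix CDEs have also been used directly as trainable features [LLN22].

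Most of our work goes into the lower bound. We must show that almost all of the remaining coordinates can be varied independently, by an appreciable amount, using short paths. The Borsuk–Ulam theorem then applies, as in the theory of nonlinear widths of DeVore, Howard and Micchelli [DHM89].

In Section 2 we set up the problem and show that ordinary log signatures over a partition cannot attain the rates above. In Section 3 we collect some invariant theory and define our features. In Section 4 we construct the paths needed for the lower bound, and in Section 5 we prove the main theorem. Section 6 contains conclusions.

## 2 Path signatures and linear CDEs

Fix integers $d,e\ge2$. We equip $\mathbb R^d$ with the $\ell^1$ norm and $\mathbb R^e$ with any fixed norm. The letter $C$ denotes a positive constant which may change from line to line. Unless stated otherwise, constants depend only on $d$, $e$ and this norm. We always write $\exp$ for the exponential function.

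### 2.1 Linear CDEs

Let $\mathcal P_R$ be the set of continuous paths $[0,1]\to\mathbb R^d$ of length at most $R$, with the topology of the norm $\|X\|_{1\text{-var}}+\|X\|_\infty$. A linear vector field is a tuple $A=(A_1,\dots,A_d)$ of real $e\times e$ matrices, and its operator norm is $\|A\|=\max_i\|A_i\|$. The time $1$ solution of

$$dY_t=\sum_{i=1}^dA_iY_t\,dX^i_t,\qquad Y_0=y_0,$$

is $\Phi_X(A)y_0$, where

$$\Phi_X(A)=\sum_{j\ge0}\ \sum_{i_1,\dots,i_j}S^{i_1\cdots i_j}(X)\,A_{i_j}\cdots A_{i_1}\tag{1}$$

and $S(X)$ is the signature of $X$. For $X\in\mathcal P_R$, the term of degree $j$ has norm at most $(R\|A\|)^j/j!$. In particular, $\Phi_X$ extends to an entire function of complex tuples. It satisfies $\Phi_{\tau X}(A)=\Phi_X(\tau A)$.

We use the following standard facts [LCL07]. The signature is multiplicative under concatenation. The truncated log signature $\log^{(N)}S(X)$ is continuous in $X$, and takes values in the space $\mathcal L^{(N)}$ of real Lie polynomials of degree at most $N$ in $d$ variables. The dimension $\mathcal N_N^d$ of this space is asymptotic to $d^{N+1}/((d-1)N)$ [Dis24, Proposition 3.29].

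Note also that every product

$$\exp(t_1A_{i_1})\cdots\exp(t_lA_{i_l}),\qquad t_1,\dots,t_l\in\mathbb R,\tag{2}$$

equals $\Phi_X(A)$ for a path of length $\sum_j|t_j|$. This path moves by $t_j$ along the $i_j$-th axis, for $j=l,\dots,1$ in turn. If each move takes time $1/l$, the path depends continuously on $(t_1,\dots,t_l)$.

### 2.2 The size of an optimal feature set

**Definition 2.1** (Error of a feature map [Dis24, Equation (15)])**.** For $\mathrm{Feat}:\mathcal P_R\to\mathbb R^k$, let

$$\mathrm{Err}(\mathrm{Feat})=\sup_{\|A\|\le1,\ \|y_0\|\le1}\ \inf_{g:\mathbb R^k\to\mathbb R^e}\ \sup_{X\in\mathcal P_R}\|\Phi_X(A)y_0-g(\mathrm{Feat}(X))\|.$$

General bounds $\|A\|\le r$ and $\|X\|_{1\text{-var}}\le L$ reduce to this case with $R=rL$.

**Definition 2.2** (Optimal feature size)**.** For $0<\varepsilon\le1$ and $R>0$, let $k^*(\varepsilon,R)$ be the least $k$ for which some continuous map $\mathrm{Feat}:\mathcal P_R\to\mathbb R^k$ has error at most $\varepsilon$.

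Some regularity of $\mathrm{Feat}$ is necessary, since a single real number can encode a whole path. No regularity is required of $g$. If $\mathrm{Err}(\mathrm{Feat})\le\varepsilon$, the triangle inequality gives

$$\mathrm{Feat}(X)=\mathrm{Feat}(X')\quad\Longrightarrow\quad\sup_{\|A\|\le1}\|\Phi_X(A)-\Phi_{X'}(A)\|\le2\varepsilon.\tag{3}$$

**Definition 2.3** (Required level)**.** Let $n=n(\varepsilon,R)$ be the least integer $n\ge1$ such that $\sum_{j>n}R^j/j!\le\varepsilon$.

If $n\ge2$, minimality gives $\varepsilon<\sum_{j\ge n}R^j/j!\le\exp(R)R^n/n!$. Also $R^{n+1}/(n+1)!\le\varepsilon\le1$, so $R\le n+1$. Therefore

$$\left(\frac R{n+1}\right)^{n+1}\le\varepsilon\le\left(\frac{CR}n\right)^n,\tag{4}$$

where the first inequality holds for $n=1$ too. Taking logarithms and inverting $x\mapsto x\log x$, we obtain

$$n\sim\frac\lambda{\log\lambda}\quad(R\text{ fixed},\ \varepsilon\to0),\qquad n\asymp R+\frac{\lambda}{\log(2+\lambda/R)}\quad(R\ge1,\ \varepsilon\le1).\tag{5}$$

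### 2.3 Log signatures over a partition

Let $\Gamma$ be the free group on $\gamma_1,\dots,\gamma_d$. For a word $g\in\Gamma$, let $g(A)$ be the matrix obtained by substituting $\exp(A_i)$ for $\gamma_i$. This is a product of the form (2). We write $E_{ij}$ for matrix units.

The next proposition shows that our rates cannot be obtained by a better analysis, or a better decoding, of the features in [Dis24; FPL26].

**Proposition 2.4.** *Fix $R>0$. Suppose that level-$N$ log signatures over $m$ subintervals, either fixed in advance or chosen by equal length, have error at most $\varepsilon$. Then $m\mathcal N_N^d\ge\exp(\sqrt\lambda/C)$, where $C$ may also depend on $R$.*

*Proof.* Let $h_0=\gamma_2$ and $h_{j+1}=\gamma_1h_j\gamma_1^{-1}h_j^{-1}$. By induction, $h_N$ has length at most $2^{N+2}$, and the signature of its path vanishes in levels $1,\dots,N$. Scale this path by $\tau=R/(m2^{N+2})$, and let $X$ run through one copy on each subinterval. Then $X\in\mathcal P_R$ has the same features as a constant path.

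Take $A_1=tE_{11}$, $A_2=tE_{12}$ and all other $A_i=0$, with $t>0$ fixed so that $\|A\|\le1$. A second induction gives $h_j(\tau A)=I+t\tau(\exp(t\tau)-1)^jE_{12}$. Hence

$$\Phi_X(A)-I=mt\tau(\exp(t\tau)-1)^NE_{12}.$$

By (3), $2\varepsilon\ge(t\tau)^{N+1}\|E_{12}\|$. It follows that $\lambda\le CN(N+\log m)\le C\log^2(m\mathcal N_N^d)$. $\square$

## 3 Lie polynomials in matrices

The invariant theory in this section uses classical methods, and we claim no novelty for them. In particular, Lemmas 3.2 and 3.3 are close to results of Vinberg [Vin96]. We include proofs of the forms we need.

### 3.1 Invariants and covariants

Let $\mathfrak g=\mathfrak{sl}_e(\mathbb C)$ and $D=\dim\mathfrak g=e^2-1$. Let $\langle u,v\rangle=\operatorname{tr}(\operatorname{ad}u\operatorname{ad}v)$ be the Killing form. The group $\operatorname{Aut}(\mathfrak g)$ is generated by $\mathrm{PGL}_e$, acting by conjugation, and the map $u\mapsto-u^{\mathsf T}$. The index of $\mathrm{PGL}_e$ in this group is $\nu=1$ if $e=2$, and $\nu=2$ if $e\ge3$.

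**Definition 3.1.** Let $\mathcal I$ be the algebra of $\operatorname{Aut}(\mathfrak g)$-invariant polynomials on $\mathfrak g^d$. Let $\Lambda$ be the $\mathcal I$-module of *covariants*, that is, $\operatorname{Aut}(\mathfrak g)$-equivariant polynomial maps $\mathfrak g^d\to\mathfrak g$. Both are graded by degree, and a subscript $\le N$ denotes the part of degree at most $N$.

A *Lie monomial* is one of the $A_i$ or an iterated bracket of them. Every Lie monomial is a covariant. The algebra $\mathfrak g$ is generated by two elements, for example a generic diagonal matrix and the matrix $\sum_{i\ne j}E_{ij}$. We may therefore fix $A^*\in\mathfrak g^d$ and Lie monomials $y_1,\dots,y_D$ such that the $y_k(A^*)$ form a basis of $\mathfrak g$.

We use three standard results; see [PV94; DK02]. The first two hold because $\operatorname{Aut}(\mathfrak g)$ is reductive.

1. $\Lambda$ is a finitely generated $\mathcal I$-module.
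2. (Hilbert.) Suppose that finitely many homogeneous invariants of positive degree have the same common zeros as all such invariants. Then $\mathcal I$ is a finitely generated module over the algebra they generate.
3. Suppose that a polynomial on a complex vector space is constant on the fibres of a polynomial map $\varphi$, within some nonempty Zariski open set. Then it is a rational function of the components of $\varphi$.

**Lemma 3.2.** *There are Lie monomials $z_1,\dots,z_q$ and finitely many homogeneous covariants $b_l$ such that $\Lambda$ is spanned by the products*

$$\prod_{a=1}^q\prod_{k=1}^D\big(\operatorname{tr}(\operatorname{ad}z_a)^k\big)^{\alpha_{ak}}\ b_l,\qquad\alpha_{ak}\in\mathbb Z_{\ge0}.$$

*Proof.* Suppose that $\operatorname{tr}(\operatorname{ad}z(A))^k=0$ for every Lie monomial $z$ and all $1\le k\le D$. Then each $\operatorname{ad}z(A)$ is nilpotent, and hence so is the traceless matrix $z(A)$. Jacobson's theorem [Jac62, Chapter II] states that a set of nilpotent matrices closed under commutators can be made simultaneously strictly upper triangular. So the orbit closure of $A$ contains $0$, and all homogeneous invariants of positive degree vanish at $A$.

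By Hilbert's basis theorem, finitely many of the $z$ suffice for this conclusion. Now apply results 2 and 1. $\square$

Let $\mathcal T\subseteq\mathcal I$ be the graded algebra generated by traces of products of the $\operatorname{ad}A_i$.

**Lemma 3.3.** *There is a nonzero homogeneous $p\in\mathcal T$ such that $pb_l\in\sum_k\mathcal Ty_k$ for every $l$.*

*Proof.* The polynomials $\langle y_j,y_k\rangle$, $\langle[y_j,y_k],y_l\rangle$ and $\langle A_i,y_k\rangle$ belong to $\mathcal T$. Consider the nonempty open set on which $\det(\langle y_j,y_k\rangle)\ne0$. There, these polynomials determine the structure constants of $\mathfrak g$ and the coordinates of each $A_i$ in the basis $(y_k(A))$. If they agree at $A$ and $A'$, the linear map $y_k(A)\mapsto y_k(A')$ is therefore an automorphism sending $A$ to $A'$. By result 3, every invariant is a quotient of elements of $\mathcal T$.

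By Cramer's rule, $\det(\langle y_j,y_k\rangle)\,b_l\in\sum_k\mathcal Iy_k$. Clearing finitely many denominators gives a nonzero $p\in\mathcal T$ with the required property. Since $\sum_k\mathcal Ty_k$ is graded, we may replace $p$ by any of its nonzero homogeneous components. $\square$

### 3.2 Dimension of the space of covariants

With the convention $x_e=0$, define

$$c_{d,e}=\frac{e^2-1}{\nu\,\kappa!}\,I_{d,e},\qquad I_{d,e}=\frac1{e!\,(2\pi)^{e-1}}\int_{\mathbb R^{e-1}}\prod_{1\le i<j\le e}\frac{(x_i-x_j)^2}{(1+(x_i-x_j)^2)^d}\,dx.\tag{6}$$

For instance, $I_{2,2}=1/8$ and $c_{2,2}=1/16$.

**Proposition 3.4.** *As $N\to\infty$, $\dim\Lambda_{\le N}\sim c_{d,e}N^\kappa$.*

*Proof.* Let $\mathcal I'$ be the algebra of $\mathrm{PGL}_e$-invariant polynomials on $\mathfrak g^d$. Put $s=1-t$. By the Molien–Weyl formula [DK02], the Hilbert series of $\mathcal I'$ is

$$H(t)=\frac{s^{-d(e-1)}}{e!\,(2\pi)^{e-1}}\int_{[-\pi,\pi]^{e-1}}\prod_{i<j}\frac{4\sin^2\frac{\theta_i-\theta_j}2}{\big(s^2+4t\sin^2\frac{\theta_i-\theta_j}2\big)^d}\,d\theta,\qquad\theta_e=0.$$

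Substitute $\theta=sx$ and let $u_{ij}=4s^{-2}\sin^2(s(x_i-x_j)/2)$. This gives

$$s^\kappa H(t)=\frac1{e!\,(2\pi)^{e-1}}\int_{[-\pi/s,\pi/s]^{e-1}}\prod_{i<j}\frac{u_{ij}}{(1+tu_{ij})^d}\,dx.$$

For $t\ge1/2$, each factor is at most $4/(2+u_{ij})$, and $u_{ie}\ge4x_i^2/\pi^2$ on the domain of integration. Dominated convergence shows that $s^\kappa H(t)\to I_{d,e}\in(0,\infty)$ as $t\uparrow1$. The Hardy–Littlewood Tauberian theorem now gives $\dim\mathcal I'_{\le N}\sim I_{d,e}N^\kappa/\kappa!$.

If $e\ge3$, the involution $A\mapsto-A^{\mathsf T}$ splits $\mathcal I'$ into its even part $\mathcal I$ and its odd part. Multiplication by $\operatorname{tr}A_1^3$ embeds each part in the other, raising degrees by $3$. So, for every $e\ge2$,

$$\dim\mathcal I_{\le N}\sim\frac{I_{d,e}}{\nu\,\kappa!}N^\kappa.$$

Finally, consider the map $\mathcal I^D\to\Lambda$ given by $(f_k)\mapsto\sum_kf_ky_k$, and the map $\Lambda\to\mathcal I^D$ given by $b\mapsto(\langle b,y_k\rangle)_k$. Both are injective and raise degrees by a bounded amount. Hence $\dim\Lambda_{\le N}\sim D\dim\mathcal I_{\le N}$. $\square$

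### 3.3 Reduced log signatures

**Definition 3.5** (Reduced log signature)**.** Let $\mathcal Z^{(N)}\subseteq\mathcal L^{(N)}$ consist of the Lie polynomials which vanish on all $d$-tuples of real $e\times e$ matrices. The *reduced log signature* of $X$ at level $N$ is the class of $\log^{(N)}S(X)$ in $\mathcal L^{(N)}/\mathcal Z^{(N)}$. We denote the dimension of this quotient by $\mathcal M_N$.

The projection is linear and depends only on $d$, $e$ and $N$.

**Proposition 3.6.** *The reduced log signature at level $N$ is a continuous feature map with error at most $\sum_{j>N}R^j/j!$. Its size satisfies $\mathcal M_N\le\dim\Lambda_{\le N}$.*

*Proof.* Continuity is inherited from $\ell=\log^{(N)}S(X)$. The class of $\ell$ determines the polynomial map $A\mapsto\ell(A_1^{\mathsf T},\dots,A_d^{\mathsf T})$. By (1), the transpose of the exponential of this map has the same Taylor polynomial of degree $N$ as $\Phi_X$. Using that Taylor polynomial to predict the solution gives the error bound.

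Lie monomials of degree at least $2$ are unchanged when scalar matrices are added to the $A_i$. A linear combination of the $A_i$ which vanishes on $\mathfrak g^d$ is zero. So evaluation on $\mathfrak g^d$ embeds $\mathcal L^{(N)}/\mathcal Z^{(N)}$ in $\Lambda_{\le N}$. The resulting maps are real on real tuples, so linear independence over $\mathbb R$ implies linear independence over $\mathbb C$. $\square$

**Example 3.7.** Take $d=e=2$. Traceless $2\times2$ matrices satisfy $[u,[v,w]]=2\operatorname{tr}(uv)w-2\operatorname{tr}(uw)v$. Thus every Lie monomial of degree at least $2$ is a combination of

$$[A_1,A_2],\qquad[A_1,[A_1,A_2]],\qquad[A_2,[A_1,A_2]],$$

with coefficients polynomial in the three traces $\operatorname{tr}(A_iA_j)$. This gives $\mathcal M_{20}\le2+\binom{12}3+2\binom{11}3=552$, whereas $\mathcal N_{20}^2=111013$.

**Remark 3.8.** The reduction can be applied on each interval of a partition. The proof above shows that every factor of the step-$N$ Euler scheme can still be computed. So the error bounds of [Dis24, Proposition 5.8] and [FPL26, Theorem 1.3] hold unchanged with $m\mathcal M_N$ features in place of $m\mathcal N_N^d$.

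## 4 Short paths with well separated solutions

We now construct a family of paths of length $O(N)$ with nearly $c_{d,e}N^\kappa$ parameters. Each path goes around a tree and makes small additional moves at the leaves. We first find a tree for which these moves have enough linearly independent effects. That tree is too long, so we then shrink its outer branches while keeping a quantitative form of the independence.

### 4.1 Traces of words

For $g\in\Gamma$, let $[g]$ be the entire function $\mathfrak g^d\to\operatorname{End}(\mathfrak g)$ whose value at $A$ is conjugation by $g(A)$. Let $\chi(g)=\operatorname{tr}[g]$. Thus $[gg']=[g][g']$ and $\chi(1)=D$.

The first lemma converts multiplication by a trace into multiplication by words. It rests on Razmyslov's trace identity for alternating polynomials [Raz94].

**Lemma 4.1.** *There are an entire function $F:\mathfrak g^d\to\operatorname{End}(\mathfrak g)$ with $\det F\not\equiv0$, and finitely many $t_s\in\mathbb C$ and $f_s,f'_s\in\Gamma$, such that*

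$$\operatorname{tr}(M)\,F=\sum_st_s[f_s]\,M\,[f'_s]\qquad\text{for all }M\in\operatorname{End}(\mathfrak g).\tag{7}$$

*In particular, $\chi(g)F=\sum_st_s[f_sgf'_s]$ for every $g\in\Gamma$.*

*Proof.* Let $\mathcal A$ be the algebra spanned by the functions $[g]$. The elements $F\in\mathcal A$ which satisfy an identity of the form (7) make up a two-sided ideal $\mathcal J$.

Let $A^\circ=tA^*$, with $t>0$ small. Then $\operatorname{ad}A_i^\circ$ is the logarithm of $[\gamma_i](A^\circ)$, and hence a polynomial in it. The $\operatorname{ad}A_i^\circ$ act irreducibly, since the $A_i^\circ$ generate the simple algebra $\mathfrak g$. By Burnside's theorem, evaluation at $A^\circ$ maps $\mathcal A$ onto $\operatorname{End}(\mathfrak g)$.

Put $Q=D^2$ and consider the Capelli polynomial

$$\mathrm{Cap}(Y;Z)=\sum_{\pi\in\mathrm{Sym}(Q)}\operatorname{sgn}(\pi)\,Z_0Y_{\pi(1)}Z_1\cdots Y_{\pi(Q)}Z_Q.$$

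It is alternating in $Q$ elements $Y_k$ of the $Q$-dimensional space $\operatorname{End}(\mathfrak g)$. Left multiplication by $M$ on this space has trace $D\operatorname{tr}M$. Therefore

$$\sum_{k=1}^Q\mathrm{Cap}(Y_1,\dots,MY_k,\dots,Y_Q;Z)=D\operatorname{tr}(M)\,\mathrm{Cap}(Y;Z).$$

So $\mathrm{Cap}(Y;Z)\in\mathcal J$ whenever all its arguments lie in $\mathcal A$.

Enumerate the matrix units of $\operatorname{End}(\mathfrak g)$ as $E_{i_kj_k}$, $1\le k\le Q$. Choose arguments in $\mathcal A$ whose values at $A^\circ$ are

$$Y_k=E_{i_kj_k},\qquad Z_0=E_{1i_1},\qquad Z_k=E_{j_ki_{k+1}}\ \ (0<k<Q),\qquad Z_Q=E_{j_Q1}.$$

Only the identity permutation contributes at $A^\circ$, and the value is $E_{11}$. The values of $\mathcal J$ at $A^\circ$ thus form a nonzero ideal of the simple algebra $\operatorname{End}(\mathfrak g)$. Hence some $F\in\mathcal J$ equals the identity at $A^\circ$. $\square$

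The second lemma is a binary expansion for symmetric polynomials. Write $P_k=x_1^k+\dots+x_D^k$, so that $P_0=D$.

**Lemma 4.2.** *There is an integer $w\ge1$, depending only on $D$, such that for every $J\ge0$, each symmetric polynomial in $x_1,\dots,x_D$ of degree less than $2^{J+1}$ is a linear combination of products*

$$\prod_{j=0}^J\prod_{l=1}^wP_{k_{jl}2^j},\qquad0\le k_{jl}\le w.$$

*Proof.* Let $\mathcal S$ be the algebra of symmetric polynomials, and let $\psi$ be the substitution $x_i\mapsto x_i^2$. Each $x_i$ is a root of the monic polynomial $\prod_j(T^2-x_j^2)$, whose coefficients lie in the Noetherian ring $\psi(\mathcal S)$. So $\mathbb C[x_1,\dots,x_D]$, and hence its submodule $\mathcal S$, is a finitely generated $\psi(\mathcal S)$-module.

Choose homogeneous module generators of $\mathcal S$, of degree at most $w$. Each is a combination of products of exactly $w$ of the polynomials $P_0,\dots,P_w$. A homogeneous element of $\mathcal S$ of degree less than $2^{J+1}$ is a sum of generators multiplied by elements $\psi(f)$, where $f\in\mathcal S$ and $\deg f<2^J$. If $J=0$, these $f$ are constant. Otherwise apply induction to them, using $\psi(P_k)=P_{2k}$. $\square$

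### 4.2 A tree of words

**Proposition 4.3.** *There is a constant $K\ge2$ with the following property. For every $N\ge2$, with $J=\lfloor\log_2N\rfloor$, there are nonempty sets $B_0,\dots,B_J\subset\Gamma$ such that:*

1. *$B_j$ contains at most $K$ words, each of length at most $KN2^{-j}$;*
2. *the Taylor polynomials of degree $N$ of the maps*
$$A\mapsto[g_0g_1\cdots g_J]A_i,\qquad g_j\in B_j,\quad1\le i\le d,\tag{8}$$
*span a space of dimension at least $\dim\Lambda_{\le N-K(J+1)}$.*

*Proof.* For a nonzero entire function $f$, let $\operatorname{ord}f$ be the lowest degree in its Taylor series at $0$.

We begin by expressing covariants as leading terms of functions built from words. We have $[\gamma_i]-1=\operatorname{ad}A_i+\cdots$, where the dots denote terms of higher degree. By Lemma 3.3 and the Jacobi identity, $pb_l$ is a combination of terms

$$(\text{a product of traces of products of the }\operatorname{ad}A_j)\cdot\operatorname{ad}A_{i_1}\cdots\operatorname{ad}A_{i_k}A_i,$$

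all of the same degree. Replacing each $\operatorname{ad}A_j$ by $[\gamma_j]-1$ gives a function $u_l=pb_l+\cdots$. It is a linear combination of functions

$$\chi(g'_1)\cdots\chi(g'_{w'})\,[g']A_i.\tag{9}$$

All these words lie in a fixed finite set. By inserting factors $\chi(1)=D$, we may take $w'$ to be the same in every term.

Let $h_a\in\Gamma$ be obtained from the Lie monomial $z_a$ by replacing $A_i$ with $\gamma_i$ and brackets with group commutators. Then $h_a(A)=I+z_a(A)+\cdots$, so $[h_a]-1=\operatorname{ad}z_a+\cdots$.

Take $N'\le N$, and choose a basis of $\Lambda_{\le N'}$ from the homogeneous products in Lemma 3.2. To a basis element $\beta$, with exponents $\alpha_{ak}$ and last factor $b_l$, associate

$$\tilde\beta=\prod_{a=1}^q\prod_{k=1}^D\big(\operatorname{tr}([h_a]-1)^k\big)^{\alpha_{ak}}\ u_l=p\beta+\cdots.$$

Let $f$ be a nontrivial linear combination of the $\tilde\beta$. Considering the basis elements of lowest degree that occur, we see that

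$$f\ne0\qquad\text{and}\qquad\operatorname{ord}f\le N'+\deg p.\tag{10}$$

Next we sort the factors of $\tilde\beta$ by scale. For each $a$, the product over $k$ is a symmetric polynomial of degree at most $N<2^{J+1}$ in the eigenvalues of $[h_a]$. By Lemma 4.2, $\tilde\beta$ is a combination of products consisting of:

- for each $j=0,\dots,J$, exactly $qw$ factors $\chi(h_a^{k2^{J-j}})$, with $1\le a\le q$ and $0\le k\le w$;
- one factor of the form (9).

Every such product contains $\mu=qw(J+1)+w'$ traces. Multiply it on the left by $F^\mu$. The traces are scalars, so we may arrange them in order of increasing $j$, with those of (9) last, and pair each with one copy of $F$. Now apply Lemma 4.1 to each pair.

It follows that $F^\mu\tilde\beta$ lies in the span of the maps (8), for the following sets. For $j<J$, let $B_j$ consist of all products of $qw$ words of the form $f_sh_a^{k2^{J-j}}f'_s$. For $j=J$, take the same products followed by the words $f_{s_1}g'_1f'_{s_1}\cdots f_{s_{w'}}g'_{w'}f'_{s_{w'}}g'$ arising from (9). These sets satisfy assertion 1 for a sufficiently large constant $K$.

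Finally, multiplying $F^\mu f$ by the $\mu$-th power of the adjugate of $F$ gives $(\det F)^\mu f$. By (10),

$$\operatorname{ord}(F^\mu f)\le\mu\operatorname{ord}(\det F)+N'+\deg p\le N'+K(J+1),$$

after increasing $K$. Take $N'=N-K(J+1)$; if this is negative, assertion 2 is trivial. The Taylor polynomials of degree $N$ of the $F^\mu\tilde\beta$ are then linearly independent, which proves assertion 2. $\square$

### 4.3 Shrinking the tree

Independence is witnessed by a nonzero determinant. We bound this determinant from below by making its entries integers, using Magnus's substitution $\gamma_i\mapsto I+U_i$ [Mag35]. Comparing arithmetic and analytic bounds for a determinant is an idea familiar from number theory, for example [BP89]. Here it allows us to pass from the long tree to a short one.

**Proposition 4.4.** *Let $0<\delta<1/2$, and let $N$ be larger than a suitable constant. There are a real Euclidean space $\Theta$ with*

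$$\dim\Theta\ge(1-\delta)\dim\Lambda_{\le N-K(J+1)},$$

*a radius $\eta>0$, and a continuous map $\theta\mapsto X_\theta$ from the sphere $\{\theta\in\Theta:|\theta|=\eta\}$ to $\mathcal P_{5K^2N}$, with the following property. For every $\theta$ on the sphere, some entry of $\Phi_{X_\theta}-\Phi_{X_{-\theta}}$ has a Taylor coefficient of degree at most $N$ whose absolute value is at least $\exp(-CN/\delta)$.*

*Proof.* We now work with all complex matrix tuples, not only traceless ones. Let $\|\cdot\|_2$ be the spectral norm. For an entire matrix-valued function $f$, put

$$\|f\|_*=\sup\{\|f(A)\|_2:\|A_i\|_2\le1\text{ for all }i\}.$$

Let $\mathrm{coef}(f)$ be the vector of Taylor coefficients of degree at most $N$ of the entries of

$$U\mapsto f(\log(I+U_1),\dots,\log(I+U_d)).$$

This vector has at most $N^C$ coordinates. The substitution is locally invertible and fixes $0$, so $\mathrm{coef}(f)$ and the Taylor polynomial of $f$ of degree $N$ determine each other linearly. If all entries of $U_i$ have modulus at most $1/(2e)$, then $\|U_i\|_2\le1/2$ and $\|\log(I+U_i)\|_2\le1$. Cauchy's estimates therefore bound the Euclidean norm of the vector by

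$$|\mathrm{coef}(f)|\le\exp(CN)\|f\|_*.\tag{11}$$

*Step 1: a family of trees.* Let $\Omega=B_0\times\dots\times B_J\times\{1,\dots,d\}$, so that $|\Omega|\le dK^{J+1}\le N^C$. For $\omega=(g_0,\dots,g_J,i)\in\Omega$ and $\zeta\in\mathbb C$, define

$$G_\omega^\zeta(A)=g_0(A)\,g_1(\zeta A)\cdots g_J(\zeta^JA),\qquad v_\omega^\zeta(A)=G_\omega^\zeta(A)\,A_i\,G_\omega^\zeta(A)^{-1}.$$

For $|\zeta|\le3/2$ we have $\sum_jKN2^{-j}|\zeta|^j\le4KN$, and hence

$$\|v_\omega^\zeta\|_*\le\exp(8KN).\tag{12}$$

Let $T(\zeta)$ be the matrix with columns $\mathrm{coef}(v_\omega^\zeta)$. It is holomorphic in $\zeta$ and real for real $\zeta$. By (11) and (12), its columns have norm at most $\exp(CN)$ when $|\zeta|\le3/2$.

*Step 2: the determinant at $\zeta=1$.* The restrictions of the $v_\omega^1$ to $\mathfrak g^d$ are the maps (8). So the rank $\rho$ of $T(1)$ is at least $\dim\Lambda_{\le N-K(J+1)}$, which is positive for large $N$. Fix a $\rho\times\rho$ submatrix $T'(\zeta)$ which is invertible at $\zeta=1$, and let $\Delta(\zeta)$ be its determinant.

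In the variables $U$, the matrix $G_\omega^1$ and its inverse are products of factors $(I+U_i)^{\pm1}$, so their Taylor coefficients are integers. The only denominators in $T(1)$ come from the single factor $\log(I+U_i)$. They divide $\operatorname{lcm}(1,\dots,N)$, which is at most $\exp(CN)$ by Chebyshev's estimate. Together with Hadamard's inequality, this gives

$$|\Delta(1)|\ge\exp(-CN\rho),\qquad\max_{|\zeta|\le3/2}|\Delta(\zeta)|\le\exp(CN\rho).\tag{13}$$

*Step 3: passing to a small value of $\zeta$.* Consider the disc $|\zeta|<3/2$ with the segment $[0,1/K]$ removed. Let $\alpha\in(0,1)$ be the harmonic measure of the segment, seen from $\zeta=1$. It depends only on $K$. The two-constants theorem [Ran95] gives

$$|\Delta(1)|\le\Big(\max_{[0,1/K]}|\Delta|\Big)^\alpha\Big(\max_{|\zeta|\le3/2}|\Delta|\Big)^{1-\alpha}.$$

By (13), some $\zeta\in[0,1/K]$ satisfies $|\Delta(\zeta)|\ge\exp(-CN\rho)$, with a larger $C$. Fix this $\zeta$ and omit it from the notation.

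Let $\sigma_1\ge\dots\ge\sigma_\rho$ be the singular values of the real matrix $T'$, and let $M=\lceil(1-\delta)\rho\rceil$. Since $\sigma_1\le\exp(CN)$,

$$\sigma_M^{\rho-M+1}\ge|\Delta|\,\sigma_1^{-(M-1)}\ge\exp(-CN\rho).$$

As $\rho-M+1\ge\delta\rho$, we obtain $\sigma_M\ge\sigma:=\exp(-CN/\delta)$. Let $\Theta\subseteq\mathbb R^\Omega$ be the span of the first $M$ right singular vectors of $T'$, extended by zero. Then

$$|T\theta|\ge\sigma|\theta|\qquad\text{for all }\theta\in\Theta.\tag{14}$$

*Step 4: the paths.* Order $\Omega$ lexicographically and set

$$\Psi_\theta=\prod_{\omega\in\Omega}\exp(\theta_\omega v_\omega)=\prod_{\omega=(g_0,\dots,g_J,i)}G_\omega\exp(\theta_\omega A_i)\,G_\omega^{-1}.$$

The indices with a given prefix $(g_0,\dots,g_j)$ are consecutive, so the conjugating factors between them cancel. After cancellation, each such prefix contributes one factor $g_j(\zeta^jA)$ and one inverse of this factor. There are at most $K^{j+1}$ prefixes ending at position $j$. By (2), $\Psi_\theta=\Phi_{X_\theta}$ for a path $X_\theta$ which is continuous in $\theta$ and has length at most

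$$2\sum_{j=0}^JK^{j+1}\cdot K^{-j}\cdot KN2^{-j}+\sum_\omega|\theta_\omega|\le4K^2N+\sum_\omega|\theta_\omega|.$$

Put $x=\exp(8KN)\sum_\omega|\theta_\omega|$, so that $x\le\exp(CN)|\theta|$. If $x\le1$, the length is at most $5K^2N$. In that case, expanding the exponentials and using (12) also gives

$$\Big\|\Psi_\theta-I-\sum_\omega\theta_\omega v_\omega\Big\|_*\le\exp(x)-1-x\le x^2.$$

By (11) and (14), for such $\theta\in\Theta$,

$$|\mathrm{coef}(\Psi_\theta-\Psi_{-\theta})|\ge2\sigma|\theta|-\exp(CN)|\theta|^2.$$

Choose $\eta=\sigma\exp(-C'N)$, with $C'$ a sufficiently large constant. On the sphere $|\theta|=\eta$ we then have $x\le1$, and the right-hand side is at least $\sigma\eta$.

Let $P$ be the Taylor polynomial of degree $N$ of $\Psi_\theta-\Psi_{-\theta}$ in the variables $A$. Since $\mathrm{coef}(P)=\mathrm{coef}(\Psi_\theta-\Psi_{-\theta})$, (11) gives $\|P\|_*\ge\exp(-CN/\delta)$. The polynomial $P$ has at most $N^C$ coefficients, and every monomial has modulus at most $1$ on the set defining $\|\cdot\|_*$. So one of the coefficients has the required size. $\square$

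## 5 Approximation of solutions to CDEs

### 5.1 A lower bound at high accuracy

**Proposition 5.1.** *Write $n=n(\varepsilon,R)$. As $n$ and $n/R$ both tend to infinity,*

$$\liminf\frac{k^*(\varepsilon,R)}{n^\kappa}\ge c_{d,e}.$$

*Proof.* Fix $0<\delta<1/2$, and apply Proposition 4.4 with $N=\lfloor(1-\delta)n\rfloor$. Let $\tau=R/(5K^2N)$, so that $\tau X_\theta\in\mathcal P_R$. We have $\tau\le1$ once $n$ and $n/R$ are large.

Suppose that a continuous feature map with fewer than $\dim\Theta$ coordinates has error at most $\varepsilon$. The Borsuk–Ulam theorem states that a continuous map from a sphere in $\Theta$, centred at $0$, to a Euclidean space of dimension less than $\dim\Theta$ identifies a pair of antipodal points. So $\tau X_\theta$ and $\tau X_{-\theta}$ have the same features for some $\theta$.

Let $f=\Phi_{X_\theta}-\Phi_{X_{-\theta}}$. By (3), $\|f(\tau A)\|\le2\varepsilon$ for all real $A$ with $\|A\|\le1$. By the definition of $n$, the Taylor polynomial of degree $n$ of $A\mapsto f(\tau A)$ is bounded by $4\varepsilon$ on the same set.

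This set contains a fixed cube centred at $0$ in $\mathbb R^{de^2}$. Expand each entry of the polynomial in products of Chebyshev polynomials on this cube. There are at most $(n+1)^{de^2}$ terms, each with coefficient at most $C\varepsilon$. The monomial coefficients of each Chebyshev product are at most $C^n$. Hence all monomial coefficients of the Taylor polynomial are at most $C^n\varepsilon$ in absolute value.

Undoing the scaling and using (4), every Taylor coefficient of $f$ of degree at most $N$ is bounded by

$$C^n\varepsilon\tau^{-N}\le C^n\left(\frac Rn\right)^{n-N}\le C^n\left(\frac Rn\right)^{\delta n}.$$

By Proposition 4.4, one of these coefficients is at least $\exp(-Cn/\delta)$. This is a contradiction when $\delta^2\log(n/R)$ exceeds a constant. So $k^*(\varepsilon,R)\ge\dim\Theta$ for all large $n$ and $n/R$.

Since $J=O(\log n)$, Proposition 3.4 gives $\dim\Theta\ge((1-\delta)^{\kappa+1}c_{d,e}-o(1))n^\kappa$. Now let $\delta\to0$. $\square$

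### 5.2 Long paths

If $\varepsilon$ is fixed and $R\to\infty$, then $n/R$ stays bounded and Proposition 5.1 does not apply directly. However, part of the length of a path can be used to amplify errors.

**Lemma 5.2.** *For $0<a\le1/16$,*

$$k^*\big(\varepsilon\exp(-3R/16),\,aR\big)\le k^*(\varepsilon,R)+1.$$

*Proof.* Take an optimal feature map $\mathrm{Feat}$ for $(\varepsilon,R)$. Given $Z\in\mathcal P_{R/4}$, let $\xi$ be the increment of its first coordinate. Let $X\in\mathcal P_R$ be $Z$ followed by a move of $3R/4$ along the first axis. Then $Z\mapsto(\mathrm{Feat}(X),\xi)$ is continuous.

Given $A'$ with $\|A'\|\le1/4$, let $A$ be obtained by adding $\frac34I$ to $A'_1$. Then $\|A\|\le1$ and

$$\Phi_Z(A')=\exp\!\Big(-\tfrac34\big(\tfrac{3R}4+\xi\big)\Big)\exp\!\Big(-\tfrac{3R}4A'_1\Big)\,\Phi_X(A).$$

The factor multiplying $\Phi_X(A)$ is determined by $\xi$ and $A'$. Since $|\xi|\le R/4$, its norm is at most $\exp(-3R/8+3R/16)$. So the new features predict $\Phi_Z(A')y_0$ with error at most $\varepsilon\exp(-3R/16)$.

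As $\Phi_Z(A')=\Phi_{Z/4}(4A')$, this proves the case $a=1/16$. Smaller values of $a$ follow by restriction. $\square$

### 5.3 The optimal feature size

**Theorem 5.3** (Optimal feature size)**.** *Fix $d,e\ge2$. Let $\kappa=(d-1)(e^2-1)$, and let $c_{d,e}$ be given by (6). For $0<\varepsilon\le1$ and $R>0$, write $n=n(\varepsilon,R)$.*

1. *The reduced log signature at level $n$, taken over the whole path, has error at most $\varepsilon$. In particular, $k^*(\varepsilon,R)\le\mathcal M_n$.*
2. *As $n$ and $n/R$ both tend to infinity,*
$$k^*(\varepsilon,R)\sim\mathcal M_n\sim c_{d,e}\,n^\kappa.$$
3. *There is a constant $C$, independent of $\varepsilon$ and $R$, such that whenever $n\ge C$,*
$$C^{-1}n^\kappa\le k^*(\varepsilon,R)\le\mathcal M_n\le Cn^\kappa.$$

*Proof.* Assertion 1 and all the upper bounds follow from Propositions 3.4 and 3.6. Proposition 5.1 then gives assertion 2.

It remains to prove the lower bound in assertion 3. By Proposition 5.1, there is a constant $B\ge1$ such that

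$$k^*(\varepsilon,R)\ge\tfrac12c_{d,e}n^\kappa\qquad\text{whenever }n\ge B\max(1,R).\tag{15}$$

Choose $0<a\le1/16$ so small that $2Ba\log(2B)<3/16$. Suppose that $n\ge B/a$. If $n\ge BR$, then (15) applies. So assume that $n<BR$, which implies $aR>1$.

Let $\varepsilon'=\varepsilon\exp(-3R/16)$ and $n'=n(\varepsilon',aR)$. If $n'+1\le2BaR$, then (4) would give

$$\varepsilon'\ge\left(\frac{aR}{n'+1}\right)^{n'+1}\ge(2B)^{-2BaR}>\exp(-3R/16)\ge\varepsilon',$$

which is impossible. Hence $n'>2BaR-1\ge BaR$. So (15) applies to the pair $(\varepsilon',aR)$, and also $n'\ge an$. By Lemma 5.2,

$$k^*(\varepsilon,R)\ge k^*(\varepsilon',aR)-1\ge\tfrac12c_{d,e}(an)^\kappa-1.$$

This proves the claim for all sufficiently large $n$. $\square$

**Corollary 5.4.** *For fixed $R>0$, as $\varepsilon\to0$,*

$$k^*(\varepsilon,R)\sim c_{d,e}\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{(d-1)(e^2-1)}.$$

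*Uniformly for $R\ge1$, $0<\varepsilon\le1$ and $R+\lambda$ sufficiently large,*

$$k^*(\varepsilon,R)\asymp\left(R+\frac\lambda{\log(2+\lambda/R)}\right)^{(d-1)(e^2-1)}.$$

*Proof.* Combine Theorem 5.3 with (5). $\square$

## 6 Conclusions

For linear CDEs of fixed state dimension, the number of features needed for accuracy $\varepsilon$ is polylogarithmic in $1/\varepsilon$, and we have found its exact leading term. At fixed accuracy, it has order $R^\kappa$ as $R\to\infty$. The earlier bounds grow faster than every power of $\log(1/\varepsilon)$ in the first regime, and faster than every power of $R$ in the second.

This also settles the trade-off between truncation level and segmentation for this class of equations. Once the matrix identities are removed from the log signature, a single interval is asymptotically optimal as $\varepsilon\to0$. No partition, hierarchy of partitions or learned continuous encoder can improve even the leading constant.

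The result has some limitations. Our features depend on $e$, whereas the bounds of [Dis24; FPL26] hold for all state dimensions at once, and we make no claim about that uniform problem. The exponent $\kappa$ grows quadratically in $e$, so the savings are most relevant for small systems. We count real coordinates, and have not studied rounding errors or the cost of computing the projection. Finally, the lower bound uses the additivity of length, and the corresponding question for paths of finite $p$-variation is left open.
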